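# DETERMINISTIC PARALLEL METHODS FOR NONDIFFERENTIABLE CONVEX MINIMIZATION: NO SPEEDUP FROM exp(c√n) QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods that minimize a convex function in rounds, examining it locally at many points in each round. For 1-Lipschitz functions on the Euclidean unit ball of $R^n$, with $n$ large, we show that a method with at most $\exp(c\sqrt n)$ queries in total needs order $n\log(1+1/(n\varepsilon^2))$ rounds to reach accuracy $\varepsilon$. One query per round attains the same order. For bounded convex functions on the cube, small $\varepsilon$, and $Q\le e^{cn}$ queries in total, we prove a lower bound of order $n\log(1/\varepsilon)/\log Q$. This raises the exponent of $n$ in Nemirovski's bound from $1/3$ to $1$. We also show that $\exp(n^{1/2+\eta})$ queries per round do give an unbounded speedup at high accuracy, for every fixed $\eta>0$. The results are applied to the direction-finding step of the ε-subgradient method.

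## 1. General remarks

The ε-subgradient method of Bertsekas and Mitter [1] reduces the error in the cost by a fixed factor at every iteration, whatever the dimension. It can do so because the ε-subdifferential describes the function over a large region. The direction-finding problem is treated in [1] for functions whose conjugates can be written down. For other functions one must work with subgradients computed at finitely many points. The methods of Lemaréchal [2] and Wolfe [3] collect these one at a time, which turns each large step into a long sequence of dependent small ones.

It is natural to try to recover the large step by collecting the subgradients in batches. We show that in high dimension a deterministic method gains at most a constant factor in this way, even if the batches are far larger than any polynomial in $n$.

For one query per round, the basic complexity bounds are due to Nemirovski and Yudin [4]. Nemirovski [5] asked how far they can be reduced by making $K$ queries per round. On the cube, where the sequential complexity has order $n\log(1/\varepsilon)$, he obtained the lower bound $c(n/\log(2Kn))^{1/3}\log(1/\varepsilon)$. Bounds of this type were extended to randomized methods and to other norms in [6], [7].

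For Lipschitz functions on the Euclidean ball, Bubeck, Jiang, Lee, Li and Sidford [9] proved that polynomially many queries cannot improve on the subgradient method during roughly the first $\sqrt n$ rounds. Beyond that point randomized methods do better. Following Duchi, Bartlett and Wainwright [8], the authors of [9] reach accuracy $\varepsilon$ in $n^{1/3}\varepsilon^{-2/3}$ rounds, up to logarithms; see [10] for other norms. These methods rely on random smoothing. We know of no published lower bound that separates deterministic methods with polynomially large batches from them.

Our main result, Theorem 2, determines the deterministic complexity on the ball. If the total number of queries is at most $\exp(c\sqrt n)$, the number of rounds must have order at least

$$n\log\Bigl(1+\frac1{n\varepsilon^2}\Bigr),$$

and this is also the order of the sequential complexity. At $\varepsilon=n^{-1/2}$, for example, deterministic methods need order $n$ rounds, whereas randomized methods need about $n^{2/3}$.

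The proof rests on an adversary that first sees a batch of queries and then assigns them values by solving a transportation problem. The values are chosen so that the possible subgradients at every query form a set of non-negligible probability. By concentration of measure, a single random vector is close to all of these sets at once. The entire batch therefore calls for essentially one new subgradient.

The variational form of the transportation problem is that of Aurenhammer, Hoffmann and Aronov [11], and our one-directional adjustment of values resembles that of the auction algorithm [12]. We also use the constraint-freezing device of Lovett and Meka [13] and the local smoothing of Guzmán and Nemirovski [14].

In §2 we describe the adversary, and in §3 we prove the lower bounds. In §4 we show that Theorem 2 is sharp, both in the number of rounds and in the exponent $1/2$ of its query budget. Applications are given in §5.

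## 2. The resisting oracle

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *method with $T$ rounds and $Q$ queries* selects in each round a finite set of points, as a deterministic Borel function of the earlier answers. At each selected point $q$ it receives the germ of $f$ at $q$. In particular it learns $f(q)$ and the whole of $\partial f(q)$. It selects at most $Q$ points altogether, and after $T$ rounds it returns a point. Its computations are unrestricted. By deleting empty rounds we may assume $T\le Q$.

Let $X\subset R^n$ be finite and let $W:X\to(-\infty,+\infty]$. For $W(x)<\infty$, put

$$\partial W(x)=\{g\mid W(y)\ge W(x)+\langle g,y-x\rangle\ \text{ for all }y\in X\}.$$

**PROPOSITION 1.** *Let $\gamma$ be a symmetric probability measure on $R^n$ with a density and a finite first moment. Let $b\in X$, let $U:X\to(-\infty,+\infty]$ be finite at $b$, and let $0<p<1/|X|$. There is a real-valued function $W\le U$ with $W(b)=U(b)$ such that*

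$$\gamma(\partial W(x))\ge p\quad(x\ne b),\qquad \gamma\bigl(\partial U(b)\setminus\partial W(b)\bigr)\le p|X|. \tag{1}$$

*Proof.* Assume $b=0$ and $U(b)=0$. Over all $W\le U$ with $W(0)=0$, minimize

$$I(W)=\int\max_{x\in X}\{\langle g,x\rangle-W(x)\}\,d\gamma(g)+p\sum_{x\in X}W(x).$$

Put $m=-\min W\ge0$. Since $\gamma$ has mean zero, the integral is at least $m$. Hence $I(W)\ge(1-p|X|)m+p\max W$, and the convex function $I$ attains its minimum. We take the minimizer of least Euclidean norm.

For almost every $g$, the maximum under the integral is attained at a single point. The partial derivative of $I$ with respect to $W(x)$ is therefore $p-\gamma(\partial W(x))$. For $x\neq b$ it is always feasible to decrease $W(x)$. Thus $\gamma(\partial W(x))\ge p$, with equality if $W(x)<U(x)$.

Now let $g\in\partial U(b)\setminus\partial W(b)$, and let $x$ attain the maximum for $g$. Then $g\in\partial W(x)$ and $W(x)<\langle g,x\rangle\le U(x)$. So $g$ belongs to one of at most $|X|$ sets of measure $p$. Q.E.D.

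The adversary runs for $M=NJ$ rounds, divided into $J$ stages. Stage $j$, for $0\le j<J$, consists of the rounds $jN<k\le(j+1)N$. The adversary uses measures $\gamma_j$ as in Proposition 1 and positive numbers $h_j$ with $h_{j+1}\le h_j/20$. Let $R$ be an upper bound for $M$ plus the total number of queries, and put

$$p=\frac1{100R^2},\qquad\delta=\frac{h_{J-1}}{10M},\qquad\lambda_0=0,\qquad\lambda_{j+1}=\lambda_j-\frac{h_j}{10}.$$

The adversary also constructs points $z_0=0,z_1,\dots,z_M$. We call $b_j=z_{jN}$ the *base* of stage $j$. Initially $X_0=\emptyset$. Round $k$ of stage $j$ proceeds as follows.

**RESISTING ORACLE.**

*Step 1.* Receive the queries. Form $X_k$ by adding them and $z_{k-1}$ to $X_{k-1}$.

*Step 2.* Set $U_k=W_{k-1}$ on $X_{k-1}$ and $U_k=+\infty$ on the rest of $X_k$. In the first round of the stage, replace $U_k(z_{k-1})$ by its minimum with $\lambda_j$. In the other rounds, replace it by its minimum with $\lambda_j+h_j/10$.

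*Step 3.* Obtain $W_k$ by applying Proposition 1 to $U_k$, $b_j$ and $\gamma_j$.

*Step 4.* For each query $q$ of this round choose $g_{kq}\in\partial W_k(q)$, and form the *cut*

$$\ell_{kq}(x)=W_k(q)+\langle g_{kq},x-q\rangle-k\delta.$$

Choose $z_k$. Disclose the function $f_k$, the maximum of all cuts formed so far.

The choices in Step 4 are specified in §3. The final cost function is $f=f_M$.

**PROPOSITION 2.** *Suppose that in every round $k$ of every stage $j$,*

$$\gamma_j(\partial W_k(b_j))>1/2, \tag{2}$$

$$\langle g_{kq},z_M-z_{k-1}\rangle\le-0.7h_j\quad\text{for all queries }q\text{ of the round}. \tag{3}$$

*Then every query $q$ satisfies*

$$f(q)\ge\lambda_{J-1}-0.1h_{J-1},\qquad\text{while}\qquad f(z_M)\le\lambda_{J-1}-0.6h_{J-1}. \tag{4}$$

*If all cuts are $L$-Lipschitz, then $f=f_k$ within distance $\delta/(2L)$ of each query of round $k$.*

*Proof.* A convex set of measure greater than $1/2$ under a symmetric measure contains a pair $\pm g$, and hence contains $0$. So (2) says that $b_j$ minimizes $W_k$. By induction from Step 2,

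$$W_k\ge W_k(b_j)=\lambda_j.$$

A query $q$ of round $k$ thus has $f(q)\ge\ell_{kq}(q)\ge\lambda_j-M\delta$. This gives the first part of (4).

We have $\ell_{kq}\le W_k-k\delta$ on $X_k$, and $z_{k-1}\in X_k$. By (3),

$$\ell_{kq}(z_M)\le W_k(z_{k-1})-0.7h_j\le\lambda_j-0.6h_j.$$

The right side increases with $j$, which gives the second part.

Finally, the functions $W_k$ never increase on points already present. At a query $q$ of round $k$, every cut of a later round is therefore at most $W_k(q)-(k+1)\delta\le f_k(q)-\delta$. The last assertion follows. Q.E.D.

To verify (2) we follow the set $\partial W_k(b_j)$ from round to round. We have $\partial U_1(b_0)=R^n$. If round $k$ is not the first of stage $j$, then

$$\partial U_k(b_j)\supset\partial W_{k-1}(b_j)\cap\{g\mid\langle g,z_{k-1}-b_j\rangle\le h_j/10\}. \tag{5}$$

If it is the first round of a stage $j\ge1$, then

$$\partial U_k(b_j)\supset\partial W_{k-1}(b_{j-1})\cap\{g\mid\langle g,b_{j-1}-b_j\rangle\le h_{j-1}/10\}. \tag{6}$$

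Both inclusions hold provided (2) has held in the earlier rounds, so that the bases have the values $\lambda_j$. The first is immediate from Step 2. For the second, let $g$ belong to the right side and let $x\in X_{k-1}$. Then

$$\lambda_j+\langle g,x-b_j\rangle\le\lambda_{j-1}+\langle g,x-b_{j-1}\rangle\le W_{k-1}(x).$$

By (1), the passage from $U_k$ to $W_k$ loses measure at most $Rp$.

We call a *strategy* any Borel rule that selects the queries of round $k$ from $f_1,\dots,f_{k-1}$, within a fixed total budget. A method defines a strategy as follows. We answer its queries of round $k$ with the germs of $f_k$, and we count its output as a query of round $T+1$. If the answers ever become inconsistent with its function class, we stop it and use the output $0$.

Under the hypotheses of Proposition 2, all these answers are germs of the final function $f$. If $f$ belongs to the class, the run is therefore a legitimate run on $f$. By (4), the value at the output exceeds $f(z_M)$ by at least $h_{J-1}/2$.

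## 3. Lower bounds

For a convex body $G$, let $\mathcal F(G)$ be the class of convex functions on $R^n$ whose values on $G$ lie in $[0,1]$. For this class the minimum is taken over $G$, and the queries and the output must lie in $G$. We begin with the cube, where the argument is simplest.

**THEOREM 1.** *Let $0<\varepsilon\le1/64$ and $\log(Q+2)\le cn$. If a deterministic method with $T$ rounds and $Q$ queries has error at most $\varepsilon$ on every function of $\mathcal F([-1,1]^n)$, then*

$$T\ge c\,\frac{n\log(1/\varepsilon)}{\log(Q+2)}.$$

*Proof.* Set $R=3(Q+1)$ and $d=\lceil C\log(10R)\rceil$. Put

$$N_0=\lfloor n/(100d)\rfloor\ge1,\qquad N=\min\{N_0,T+1\},\qquad J=\lceil(T+1)/N\rceil.$$

Then $M\le2(T+1)$, so this value of $R$ is admissible. Take $h_j=20^{-j}/2$.

All stages use the same measure $\gamma$, the law of $w=d^{-1}\sum_{l=1}^d(\xi_l+\zeta_l)$. Here $\xi_l$ is uniform on the signed coordinate vectors, $\zeta_l$ is uniform on the $\ell_1$ ball of radius $0.01$, and all these vectors are independent. For $C$ large enough, two estimates hold:

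(a) If $\|y\|_\infty\le1$, then $P(\langle w,y\rangle>0.1)\le p$.

(b) If $A$ is closed and $\gamma(A)\ge p$, then $P(\operatorname{dist}_{\ell_1}(w,A)>0.01)\le p$.

Estimate (a) is Hoeffding's inequality. For (b), changing one summand changes the distance by at most $2.02/d$. By the bounded differences inequality [16], the distance deviates from its mean by $0.005$ or more with probability less than $p$. The distance vanishes with probability at least $p$, so its mean is less than $0.005$. This proves (b).

In round $k$, draw a vector $w_k$ from $\gamma$ after $W_k$ has been determined. Call one of its terms $\xi_l$ *fresh* if the coordinate of $\xi_l$ has not occurred earlier in the stage, including earlier in $w_k$. At most $Nd\le n/100$ coordinates occur in a stage. By Markov's inequality, at least $0.9d$ terms are fresh with probability at least $0.9$.

By (1), (2) and (b), with probability at least $1-Rp$ the vector $w_k$ is within $\ell_1$ distance $0.01$ of $\partial W_k(q)$ for every query $q$ of the round. Fix a realization with both properties, and choose $g_{kq}\in\partial W_k(q)$ with $\|g_{kq}-w_k\|_1\le0.01$.

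Keep $z_k=b_j$ until the last round of the stage. Then define $y_j\in\{0,\pm1\}^n$ by giving each coordinate the sign of its first occurrence in the stage, and zero if it has not occurred. Put $b_{j+1}=b_j-h_jy_j$.

Condition (2) holds inductively. Inclusion (5) loses nothing, inclusion (6) loses at most $p$ by (a), and the total loss is at most $MRp+Jp\le0.02$.

For (3), every round $k$ of stage $j$ satisfies $\langle w_k,y_j\rangle\ge0.9-0.1-0.01$. Also $\|z_M-b_{j+1}\|_\infty\le h_j/19$ and $\|g_{kq}\|_1\le1.02$. Hence

$$\langle g_{kq},z_M-b_j\rangle\le(-0.78+1.02/19)h_j\le-0.7h_j.$$

The point $z_M$ lies in the cube. Every cut is at most $0$ at the origin and at least $-1$ at its own query. Thus $|f|\le4$ on the cube. We answer the method with the germs of $(f_k+4)/8$, so that it is run on a function of the required class.

Proposition 2 now gives $\varepsilon\ge20^{1-J}/32$. Consequently $J\ge2$, $N=N_0$, and

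$$T\ge N_0(J-1)\ge N_0\frac{\log(1/(32\varepsilon))}{\log20}.$$

The assertion follows. Q.E.D.

On the ball we can remove the factor $\log Q$. We need the following standard facts [16], [17]. Here $w$ is Gaussian with mean zero and covariance $I/n$, and $\Phi$ is the standard normal distribution function.

(G1) If $P(w\in A)\ge\Phi(a)$, then $P(\operatorname{dist}(w,A)\le t/\sqrt n)\ge\Phi(a+t)$ for $t\ge0$.

(G2) If $v$ is uniform on the unit sphere of a subspace of dimension $D$, then $E\exp\langle r,v\rangle\le\exp(|r|^2/(2D))$ for every $r$.

(G3) Let $N\le10^{-4}n$. The projection of $w$ on a fixed subspace of codimension at most $2N$ has length at least $0.9$, except with probability $e^{-n/200}$. With the same exceptional probability, a matrix whose columns are $N$ independent copies of $w$ has operator norm at most $2$.

**PROPOSITION 3.** *Suppose that*

$$N\le10^{-4}n,\qquad\sqrt N\log(10R)\le n/6400, \tag{7}$$

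*and let $h_j=300^{-j}/(6\sqrt N)$. Against every strategy with queries in $R^n$, the adversary can make its choices so that (2) and (3) hold, all cuts are 1-Lipschitz, and $z_M\in B$.*

*Proof.* Put $a_j=3^{-j-1}$ and $t_j=100^{-j}/(2\sqrt N)$, so that $h_j=a_jt_j$. Let $\gamma_j$ be the law of $a_jw$. We make the choices at random and show that they succeed with positive probability.

*The choices.* In round $k$ of stage $j$, draw an independent copy $w_k$ of $w$ after $W_k$ has been determined. Let $g_{kq}$ be the point of $\partial W_k(q)$ nearest to $a_jw_k$, and write

$$g_{kq}=a_j(w_k+r_{kq}).$$

A round $i$ of an earlier stage $j-d$, where $d\ge1$, is called *frozen* at round $k$ if

$$|\langle w_i,z_{k-1}-b_j\rangle|\ge30^{-d}t_{j-d}. \tag{8}$$

Let $L_k$ be the span of the vectors $w_i$ for which $i$ is frozen or is an earlier round of the present stage. If $\dim L_k\le2N$, let $v_k$ be the normalized projection of $w_k$ on $L_k^\perp$. Otherwise let $v_k=0$. Put $z_k=z_{k-1}-t_jv_k$.

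A frozen round stays frozen for the rest of the stage, since the inner product in (8) no longer changes. The spaces $L_k$ therefore increase within a stage, and the vectors $v_k$ of a stage are mutually orthogonal. In particular $|z_M|\le\sum_j\sqrt N\,t_j<1$.

*Verification of (2).* We show by induction, for every outcome of the choices, that

$$\gamma_j(\partial U_{jN+1}(b_j))\ge0.98,\qquad\gamma_j(\partial W_k(b_j))\ge0.96\ \text{ throughout stage }j. \tag{9}$$

The first inequality is trivial for $j=0$.

If $g$ has law $\gamma_j$, the numbers $\langle g,z_k-b_j\rangle$ in stage $j$ are partial sums of independent centered variables, each of variance at most $h_j^2/n$. By Kolmogorov's inequality, their largest absolute value exceeds $h_j/10$ with probability at most $100N/n\le0.01$. All the halfspaces in (5) together thus remove measure at most $0.01$. The applications of Proposition 1 remove at most $NRp\le0.01$. So the first inequality in (9) implies the second.

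Let $A=\partial W_{(j+1)N}(b_j)$. This set is convex, and $\gamma_j(A)>\Phi(1)$. By separation it contains $\sigma B$, where $\sigma=a_j/\sqrt n$. Hence $3A\supset A+2\sigma B$, and (G1) gives

$$\gamma_{j+1}(A)=\gamma_j(3A)\ge\Phi(3)>0.99.$$

The halfspace in (6) removes at most $0.01$, by the same variance estimate. This proves the first inequality for stage $j+1$.

*The exceptional events.* Put $u=\sqrt{2\log(1/p)}$. By (7), $u^2\sqrt N\le n/1600$.

Each set $\partial W_k(q)$ has measure at least $p\ge\Phi(-u)$ and is determined before $w_k$ is drawn. By (G1), except with probability $p$,

$$|r_{kq}|\le2u/\sqrt n\le1/20. \tag{10}$$

Given the past, each later vector $v_i$ is either zero or uniform on the unit sphere of a subspace of dimension at least $n/2$. The squares of the step lengths after round $k$ sum to at most $2Nt_j^2$. Applying (G2) successively, we find that, conditionally on the first $k$ rounds, $\langle r_{kq},z_M-z_k\rangle$ is subgaussian with variance parameter $4Nt_j^2|r_{kq}|^2/n$. When (10) holds we therefore have, except with probability $2p$,

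$$|\langle r_{kq},z_M-z_k\rangle|\le\frac{4u^2\sqrt N}{n}\,t_j\le\frac{t_j}{20}. \tag{11}$$

We also require two events from (G3). The matrix of the vectors $w_k$ of each stage must have norm at most $2$, and $\langle w_k,v_k\rangle\ge0.9$ must hold whenever $\dim L_k\le2N$.

The probability that any of these requirements fails is at most $3Rp+2Re^{-n/200}$, which is less than $1$ by (7). Fix an outcome for which all of them hold. Then $|g_{kq}|\le2.05a_j\le1$.

*Verification of (3).* Let $k$ be a round of stage $j$. Summing over the rounds $i$ of stage $j-d$, we have

$$\sum_i\langle w_i,z_{k-1}-b_j\rangle^2\le4|z_{k-1}-b_j|^2\le4Nt_j^2.$$

By (8), at most $4N(0.09)^d$ of these rounds are frozen. The sum of these bounds over $d\ge1$ is less than $N$. Thus $\dim L_k\le2N$ in every round, and $\langle w_k,v_k\rangle\ge0.9$.

The remaining steps of stage $j$ are orthogonal to $w_k$. During stage $j+d$, the inner product with $w_k$ stops changing once round $k$ is frozen, and a single step changes it by at most $2t_{j+d}\le30^{-d}t_j$. Its net change in that stage is therefore at most $2\cdot30^{-d}t_j$ in absolute value. Summing over $d$,

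$$|\langle w_k,z_M-z_k\rangle|\le2t_j/29. \tag{12}$$

Since $z_M-z_{k-1}=-t_jv_k+(z_M-z_k)$, inequalities (10)–(12) give

$$\langle g_{kq},z_M-z_{k-1}\rangle\le a_jt_j\Bigl(-0.9+\frac1{20}+\frac1{20}+\frac2{29}\Bigr)\le-0.7h_j.$$

Q.E.D.

**THEOREM 2.** *Let $\varepsilon>0$ and $\log(30(Q+1))\le\sqrt n/64$. Suppose that a deterministic method with $T$ rounds and $Q$ queries finds, for every 1-Lipschitz convex function $f$ on $R^n$, a point with value at most $\min_Bf+\varepsilon$. Then*

$$T+1\ge c\,n\log\Bigl(1+\frac1{n\varepsilon^2}\Bigr). \tag{13}$$

*Proof.* The hypothesis forces $n\ge10^4$. Put $N_0=\lfloor10^{-4}n\rfloor$, $N=\min\{N_0,T+1\}$, $J=\lceil(T+1)/N\rceil$ and $R=3(Q+1)$. Then (7) holds. Propositions 2 and 3 give

$$\varepsilon\ge\frac{300^{1-J}}{12\sqrt N}.$$

If $J=1$, this says $T+1\ge1/(144\varepsilon^2)$, which implies (13) because $\log(1+x)\le x$. If $J\ge2$, then $N=N_0$ and $J-1\le(T+1)/N_0$. In this case

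$$1+\frac1{n\varepsilon^2}\le1+0.0144\cdot300^{2(J-1)}\le300^{2(T+1)/N_0},$$

and (13) follows again. Q.E.D.

## 4. Sharpness of the bounds

We first check that one query per round attains (13). For $\varepsilon\ge n^{-1/2}$ this is the classical estimate $O(1+\varepsilon^{-2})$ for the subgradient method [4]. The remaining range is covered by a variant of the center of gravity method, which we include for completeness.

**PROPOSITION 4.** *For $\varepsilon\le n^{-1/2}$, the problem of Theorem 2 can be solved deterministically in $Cn\log(2/(\varepsilon\sqrt n))$ rounds of one query each.*

*Proof.* Let $x^*$ minimize $f$ on $B$. The function $\varphi=f+\operatorname{dist}(\cdot,B)$ is convex and 2-Lipschitz. Its value at any point is at least the value of $f$ at the projection of that point on $B$. It thus suffices to minimize $\varphi$ on $R^n$, and $x^*$ is a minimizer.

Let $\gamma=N(0,I/n)$ and start with $P=R^n$. Query the barycenter $q$ of $\gamma$ restricted to $P$, and take $g\in\partial\varphi(q)$. If $g=0$, stop. Otherwise intersect $P$ with $\{x\mid\langle g,x-q\rangle\le0\}$. Grünbaum's inequality for log-concave measures [18] gives $\gamma(P)\le(1-1/e)^T$ after $T$ steps.

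Suppose that $T\ge n$ and that no query is ε-optimal. Then $P$ contains the ball of radius $\varepsilon/2$ about $x^*$. Hence $P\supset x^*+S$, where $S$ is an intersection of $T$ symmetric slabs of half-width $\varepsilon/2$.

Put $u=\sqrt{2\log(2T/n)}$ and $\kappa=\varepsilon\sqrt n/(2u)\le1$. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\gamma(S/\kappa)\ge(1-n/(2T))^T\ge e^{-n}$. Using the symmetry of $S$ and then a change of scale, we obtain

$$(1-1/e)^T\ge\gamma(x^*+S)\ge e^{-n/2}\gamma(S)\ge e^{-3n/2}\kappa^n.$$

This forces $T\le Cn\log(2/(\varepsilon\sqrt n))$. Q.E.D.

Next we show that the exponent $1/2$ in the query budget cannot be increased. A convex body is *isotropic* if its uniform distribution has mean zero and covariance $I$. We use a theorem of Bizeul and Klartag [15], which is needed nowhere else in this paper: if $P$ is isotropic, $\|\cdot\|_P$ is its gauge, and $Z$ is a standard Gaussian vector, then

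$$E\|Z\|_P\le\Lambda_n:=C\log^C(n+2). \tag{14}$$

**THEOREM 3.** *Let $G$ be a convex body, $0<\beta\le1/2$ and $0<\varepsilon<1$. There is a deterministic method with error at most $\varepsilon$ on $\mathcal F(G)$ that uses at most $\exp(C\beta^{-3}\Lambda_n^2\sqrt n)$ queries per round and at most $1+n\log(1/\varepsilon)/\log(1/\beta)$ rounds.*

*Proof.* We claim that every convex body $P$ has a subset of the stated size that meets the interior of each convex body $A\subset P$ with $\operatorname{vol}A\ge\beta\operatorname{vol}P$.

Given the claim, start with $P=G$, query this subset, and apply all the subgradient cuts. A zero subgradient identifies a minimizer. Otherwise no query is interior to the remaining set, so the volume falls by a factor of at least $1/\beta$. Repeat until $\beta^T<\varepsilon^n$. If $x^*$ is a minimizer, some point of $x^*+\varepsilon(G-x^*)$ has then been cut off. The query responsible for that cut is ε-optimal.

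To prove the claim, take $P$ isotropic. The barycenter $m$ of $A$ satisfies $|m|^2\le1/\beta$. The one-dimensional marginals of $P$ have densities at most $1$ [18], so those of $A$ have densities at most $1/\beta$. The covariance of $A$ is therefore at least $\beta^2I/12$. By (14) and Jensen's inequality,

$$E\|\sigma Z\|_{A-m}\le0.01,\qquad\text{where }\sigma=\beta/(400\Lambda_n).$$

Define

$$\varphi_A(q)=\Pr(q+\sigma Z\in A),\qquad\psi_A=\max\{0,\varphi_A-1/2\},\qquad\theta=\sigma/(2n^{1/4}).$$

By separation, $\psi_A(q)>0$ implies $q\in\operatorname{int}A$. If $q$ has law $N(m,\theta^2I)$, Markov's inequality gives $E\varphi_A(q)\ge0.98$, and hence $E\psi_A(q)\ge0.48$. Write $E_0$ for expectation under $N(0,\theta^2I)$. A change of measure, the Cauchy–Schwarz inequality and the bound $\psi_A\le1/2$ give

$$E_0\psi_A\ge0.4\,e^{-|m|^2/\theta^2}\ge0.4\,e^{-1/(\beta\theta^2)}. \tag{15}$$

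Draw $q_1,\dots,q_K$ independently from $N(0,\theta^2I)$, and let $s_i$ be independent random signs. Let $\rho_q$ be the density of $N(q,\sigma^2I)$ with respect to $\nu=N(0,\sigma^2I)$. Then $\varphi_A(q)=\int_A\rho_q\,d\nu$ and $\int\rho_q^2\,d\nu=e^{|q|^2/\sigma^2}$. The symmetrization and contraction inequalities [16] yield

$$
\begin{aligned}
E\sup_A\Bigl(E_0\psi_A-\frac1K\sum_i\psi_A(q_i)\Bigr)&\le2E\sup_A\frac1K\sum_is_i\varphi_A(q_i)\\
&\le2E\Bigl\|\frac1K\sum_is_i\rho_{q_i}\Bigr\|_{L^2(\nu)}\\
&\le\frac2{\sqrt K}\Bigl(1-\frac{2\theta^2}{\sigma^2}\Bigr)^{-n/4}\le\frac{2e^{\sqrt n/4}}{\sqrt K}.
\end{aligned}
$$

For some $K\le\exp(C\beta^{-3}\Lambda_n^2\sqrt n)$, this is smaller than the right side of (15). Some realization of the points therefore meets the interior of every $A$. Discarding the points outside $P$ proves the claim. Q.E.D.

Fix $\eta>0$ and take $\beta=n^{-\eta/4}$. For large $n$, the method uses at most $\exp(n^{1/2+\eta})$ queries per round. At $\varepsilon=1/n$, say, it improves on (13) by a factor of order $\eta\log n$.

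## 5. Applications

We return first to the direction-finding step of [1]. Let $F$ be the sum of $f$ and the indicator function of $B$. The step requires a vector $y$ with

$$\sup_{g\in\partial_\varepsilon F(0)}\langle g,y\rangle<0. \tag{16}$$

By [1, (4)], this is equivalent to $F(ty)<F(0)-\varepsilon$ for some $t>0$.

**PROPOSITION 5.** *Let $n$ be sufficiently large, $4/\sqrt n\le\varepsilon\le1/40$, and $\log(Q+2)\le c\varepsilon n$. Suppose that a deterministic method with $T$ rounds and $Q$ queries finds a vector satisfying (16) for every 1-Lipschitz convex $f$ with $f(0)-\min_Bf>2\varepsilon$. Then $T\ge(40\varepsilon)^{-2}$.*

*Proof.* Let $N=\lceil(40\varepsilon)^{-2}\rceil$ and $J=1$, and suppose that $T<N$. Then $h=h_0$ satisfies $4.7\varepsilon\le h\le20\varepsilon/3$. We may assume that the output $y$ is nonzero.

Add the origin to the first round. In round $T+1$, query a grid of spacing at most $h/10$ on the segment from $0$ to $y/|y|$, including its endpoints. This adds $O(\sqrt N)$ queries, and (7) holds.

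Apply Proposition 3. All cuts are nonpositive at the origin, so (4) gives $-h/10\le f(0)\le0$ and $f(0)-\min_Bf\ge h/2>2\varepsilon$. On the whole segment, however, $f\ge-0.15h\ge f(0)-\varepsilon$. Thus (16) fails. Q.E.D.

Under the same hypothesis on $f$, any ε-optimal point of $B$ is a vector satisfying (16). Such a point is found by $O(\varepsilon^{-2})$ ordinary subgradient steps. In this range, collecting subgradients one at a time is therefore optimal in order.

At high accuracy the shape of the domain is irrelevant, and the logarithm in Theorem 1 can be removed for the query budget of Theorem 2.

**PROPOSITION 6.** *Let $G$ be any convex body, $\varepsilon\le n^{-2}$, and $\log(30(Q+1))\le\sqrt n/64$. A deterministic method with $T$ rounds, $Q$ queries and error at most $\varepsilon$ on $\mathcal F(G)$ satisfies $T+1\ge cn\log(1/\varepsilon)$.*

*Proof.* By John's theorem we may assume $B\subset G\subset nB$. The cuts of Proposition 3 are 1-Lipschitz, nonpositive at $0$, and at least $-1$ at their own queries. Hence $(f+3n)/(6n)\in\mathcal F(G)$. The proof of Theorem 2 gives (13) with $6n\varepsilon$ in place of $\varepsilon$. Since $n\ge10^4$, we have $1/(36n^3\varepsilon^2)\ge\varepsilon^{-1/4}$. Q.E.D.

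The sequential center of gravity method attains this order [4].

Our last proposition concerns smooth functions and the amount of randomness needed for a speedup.

**PROPOSITION 7.** *Let $N=T+1\le10^{-4}n$.*

(a) *Suppose that (7) holds with $R=Q+1+N$. Every deterministic method with $T$ rounds and $Q$ queries has error at least $1/(5760N^2)$ in minimizing over $B$ some convex function with 1-Lipschitz gradient.*

(b) *Suppose that a method with $T$ rounds and $Q$ queries uses at most $r$ random bits. If, for every 1-Lipschitz convex function, its error over $B$ is less than $1/(12\sqrt N)$ with positive probability, then*

$$r\log2+\log(10(Q+1+N))>\frac n{6400\sqrt N}.$$

*Proof.* (a) Take $J=1$, $h=h_0$ and $\mu=\delta/4=h/(40N)$. Consider the envelope

$$f^\mu(x)=\min_y\{f(y)+|x-y|^2/(2\mu)\}.$$

For 1-Lipschitz $f$, the minimizer lies within $\mu$ of $x$ and $f-\mu/2\le f^\mu\le f$. The function $\mu f^\mu$ has a 1-Lipschitz gradient.

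Answer the queries of round $k$ with the germs of $\mu f_k^\mu$, and apply Proposition 3 to the resulting strategy. By Proposition 2, $f=f_k$ within $2\mu$ of these queries. The answers are thus germs of $\mu f^\mu$. The error is at least $\mu(h-\mu)/2\ge\mu h/4=1/(5760N^2)$.

(b) Run the method simultaneously with all $2^r$ strings of bits, and query all the outputs in round $N$. This is a strategy for which $R=2^r(Q+1+N)$ is admissible. If the asserted inequality failed, Proposition 3 would produce one function on which every output has error at least $1/(12\sqrt N)$. Q.E.D.

The order $N^{-2}$ in (a) is that of Nesterov's sequential method [20].

## 6. Conclusions

When the cost is available only through local evaluations, the large steps of the ε-subgradient method cannot in general be recovered by deterministic batches of moderate size. For Lipschitz costs on the ball, $\exp(c\sqrt n)$ queries give no more than a constant factor over one query per round. The known parallel speedups therefore depend on randomization in an essential way.

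All our bounds count oracle calls, and we make no claim of computational efficiency for the methods of §4. Two questions remain open. One is whether the factor $\log Q$ in Theorem 1 is necessary at constant accuracy. The other is the exact speedup when $\log Q$ lies between $\sqrt n$ and $n$.
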